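# Optimal Multiclass Boosting with Logarithmic Depth Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many splits a top-down tree needs to turn binary splitters of advantage $\gamma$ into a $k$-class predictor with average leaf entropy $\alpha$. The boosting theorem of Choromanska and Langford gives $(1/\alpha)^{O(\ln k/\gamma^2)}$ splits. Under a weaker assumption, we show that reweighting the classes at each node gives depth $\lceil\ln(k/\alpha)/\gamma^2\rceil$, and hence size polynomial in $k/\alpha$. We then determine the optimal size, including the leading constant of its logarithm. For small $\gamma$ the answer covers every relation between $k\ge3$ and $\alpha$, and it changes form at $\alpha=k^{-64}$. For fixed $\gamma$ and $\alpha$ the optimal size is $k^{1/(1-h_2(1/2-\gamma))+o(1)}$, where $h_2$ is the binary entropy in bits. The lower bounds hold for all trees. Without reweighting, even exact maximization of the original objective can require $(1/\alpha)^{\Omega(\ln k/\gamma^2)}$ splits.

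## 1 Introduction

This paper concerns the cost of accuracy for decision trees with a large number of classes $k$. The depth of a tree is its prediction time and the number of splits is its memory. We want the smallest depth and size that weak splitters can guarantee.

Choromanska and Langford [1] introduced a splitting objective $J\in[0,1]$ for this setting. Their main theorem states that if a split with $J\ge2\gamma$ is always available, then
$$(1/\alpha)^{4(1-\gamma)^2\ln k/\gamma^2}\tag{1}$$
splits bring the average leaf entropy down to $\alpha$.

Two difficulties remain. First, the logarithm of (1) contains the *product* $\ln k\cdot\ln(1/\alpha)$, so the bound is superpolynomial already for $\alpha=1/k$. Second, no function has $J\ge2\gamma$ at a nearly pure node. We therefore ask only for a $2\gamma$ fraction of the largest value of $J$ that any function could reach.

Is the product an artifact of the analysis? Section 4 shows that it is not, if the tree maximizes $J$ on the data as they arrive. It becomes a *sum* once each node reweights its classes before looking for a split. Section 3 gives two reweighting rules.

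Could some other tree do better? Section 2.3 shows that the rules are optimal, including the constant in the exponent. In particular, weak splitters cannot guarantee $O(k)$ nodes for any fixed $\gamma<1/2$.

Which parts are new? As far as we know, the contraction bounds for an adversarial weak learner, the capped reweighting rule, the resulting optimal sizes, and the lower bound for the unweighted objective have not appeared before. The lower bounds for arbitrary trees adapt classical arguments from coding theory.

### 1.1 Prior Work

Kearns and Mansour [2] showed that top-down trees boost binary classifiers, with size $(1/\alpha)^{O(1/\gamma^2)}$. Rebalancing the classes and using a square-root potential are their ideas. Bressan et al. [3] grow such trees level by level to control depth, as we do. Takimoto and Maruoka [4] treat many classes, but assume directly that splits reduce an entropy by a fixed factor.

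Later analyses of $J$ and its variants [5, 6, 7] change constants, allow wider nodes, or handle multiple labels. None removes the product in (1).

The strongest earlier bound we know is that of Daumé et al. [8]. They assume that every split of the heaviest leaf reduces its entropy by a fixed amount. By Pinsker's inequality, $J\ge2\gamma$ gives a reduction of $2\gamma^2$, so their argument yields about $k^{1/(2\gamma^2)}$ splits. Their hypothesis fails as soon as the heaviest leaf is nearly pure, while our results continue to apply. For fixed $\alpha$ our exponent is also at most $\ln2$ times theirs, and it is optimal.

Our other source is block coding over the binary symmetric channel with feedback. The function $E(\rho)$ below is Gallager's [9]. Encoding with a power of the posterior appears in the work of Zigangirov [10], D'yachkov [11], and Nakiboğlu and Zheng [12]. Our lower bounds on depth are the sphere-packing bound with feedback [13], Berlekamp's zero-rate bound [14], and the straight-line bound joining them [15]. We prove the versions we need, which count nodes and are uniform as $\gamma\to0$.

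The upper bounds differ from those coding results in two ways. An encoder chooses its partition of the messages and knows the channel, whereas here the weak learner chooses both. Also, the feedback schemes known to us meet the converse only above a critical rate and at rate zero (see [16]). The capped rule meets it at every rate as $\gamma\to0$.

## 2 Framework and theoretical analysis

This section fixes notation, introduces the assumption, and states the main results. All proofs are in the Supplementary Material.

### 2.1 Setting

An *instance* consists of a distribution $\mathcal P$ on a domain $\mathcal X$, a labeling $y:\mathcal X\to[k]$, and a class $\mathcal H$ of functions $h:\mathcal X\to\{-1,1\}$. Each internal node of a tree routes examples with a member of $\mathcal H$. As in the boosting theorem of [1], we work with exact probabilities, and $\mathcal P$ may be an empirical distribution.

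At a given node, let $m_i$ be the probability that $x$ reaches the node and has label $i$. Put $w=\sum_im_i$ and $\pi=m/w$. The node is *pure* if at most one $m_i$ is nonzero. With $H$ the Shannon entropy in nats, the entropy and error of a tree are
$$G=\sum_{\text{leaves }l}w_lH(\pi_l),\qquad \mathrm{err}=\sum_{\text{leaves }l}w_l\big(1-\max_i\pi_{l,i}\big).$$
The bound $\max_i\pi_i\ge e^{-H(\pi)}$, together with the inequalities of Jensen and Fano, gives
$$\mathrm{err}\le1-e^{-G}\le G,\qquad G\le\mathrm{err}\cdot\ln(ek/\mathrm{err}).\tag{2}$$

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(a\|b)$ for its Bernoulli case, and we set $C(\gamma)=\mathrm{kl}(\frac12+\gamma\|\frac12)\ge2\gamma^2$. For $S\subseteq[k]$, let $v_S(i)=1$ if $i\in S$ and $v_S(i)=-1$ otherwise.

### 2.2 The objective and its attainable range

Let $Q$ be a distribution on $\mathcal X$ with class proportions $g$. Write $P_i=Q(h=1\mid y=i)$ and $\beta=Q(h=1)$. The objective of [1], and the benchmark against which we measure it, are
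$$J_Q(h)=2\sum_ig_i|P_i-\beta|,\qquad J^*(g)=\max_{S\subseteq[k]}4g(S)(1-g(S)).$$

**Lemma 1.**

(a) *We have $J_Q(h)=\sum_i|\mathrm{Cov}_Q(h,\mathbf 1_{y=i})|=\max_S\mathrm{Cov}_Q(h,v_S(y))$. The maximum of $J_Q$ over all binary functions is $J^*(g)$.*

(b) *$J^*(g)\ge1-\sum_ig_i^2$.*

(c) *Suppose $\max_ig_i\le\frac12$. Write $J^*(g)=1-\Delta^2$ with $\Delta\ge0$, and let $z$ be the mass outside the three largest coordinates of $g$. Then $z\le1-3\Delta$. In particular, $J^*(g)\ge\frac89$.*

### 2.3 Size and depth of the entire tree

**Definition 1 (Relative Weak Hypothesis Assumption).** An instance has *advantage* $\gamma\in(0,\frac12]$ if for every distribution $Q$ on $\mathcal X$, with class proportions $g$, some $h\in\mathcal H$ satisfies
$$J_Q(h)\ge2\gamma J^*(g).$$

The assumption in [1] asks for $J_Q(h)\ge2\gamma$ for every $Q$, so it implies Definition 1. By Lemma 1(a), that stronger inequality fails for nearly pure $Q$. Definition 1 is satisfiable for all $k$ and $\gamma$. For $k=2$ it reads $|P_1-P_2|\ge2\gamma$, which is ordinary weak learning on balanced distributions.

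Let $t^*(k,\alpha,\gamma)$ be the least $t$ such that every instance with advantage $\gamma$ admits a tree with at most $t$ splits and $G\le\alpha$. Throughout, $\alpha\in(0,1]$. Define
$$\Lambda(K,L)=\inf_{0<\rho\le8}(1+\rho)\Big(K+\frac L\rho\Big)=\begin{cases}(\sqrt K+\sqrt L)^2,&L\le64K,\\[2pt]9K+\frac98L,&L\ge64K.\end{cases}$$

**Theorem 1.** *Let $k\ge3$. As $\gamma\to0$ and $k/\alpha\to\infty$, at arbitrary relative rates,*
$$\log_2t^*(k,\alpha,\gamma)=(1+o(1))\,\frac{\Lambda\big(\ln k,\ln(1/\alpha)\big)}{2\gamma^2}.$$
*Algorithm 1 with the capped rule reaches $G\le\alpha$ at a depth given by the right-hand side, whichever admissible hypotheses it receives.*

A tree of depth $d$ has fewer than $2^d$ splits, so this depth is optimal too. The next theorem does not need $\gamma$ to be small. For $\rho>0$, put
$$s=\frac1{1+\rho},\qquad Z=(\tfrac12+\gamma)^s+(\tfrac12-\gamma)^s,\qquad E(\rho)=\rho\ln2-(1+\rho)\ln Z,$$
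and define $\gamma_\rho$ by $\frac12+\gamma_\rho=(\frac12+\gamma)^s/Z$.

**Theorem 2.** *Let $k\ge2$, $\gamma\in(0,\frac12]$ and $\rho\in(0,1]$. On every instance with advantage $\gamma$, Algorithm 1 with the power rule and depth $d$ gives*
$$G\le\frac{k^\rho-1}{\rho}\,e^{-dE(\rho)}.\tag{3}$$
*Moreover:*

(a) *With $\rho=1$ we have $G\le(k-1)(1-\gamma^2)^d$. Hence $t^*\le2(k/\alpha)^{\ln2/\gamma^2}$.*

(b) *For fixed $\gamma<\frac12$ and fixed $\alpha$, we have $t^*=k^{\ln2/C(\gamma)+o(1)}$ as $k\to\infty$.*

(c) *Fix $\gamma<\frac12$ and $\rho\in(0,1]$, and let $\theta=\mathrm{kl}(\frac12+\gamma_\rho\|\frac12+\gamma)/C(\gamma_\rho)$. For $\alpha=k^{-\theta}$, we have $t^*=k^{\ln2/C(\gamma_\rho)+o(1)}$ as $k\to\infty$.*

In outline, each upper bound uses a potential that vanishes at pure nodes and is at most $k^\rho$ at the root. The class weights make every admissible split shrink the potential by a factor independent of $k$. The number of classes then enters only through the starting value, which is why the product becomes a sum. For the lower bounds, every hypothesis is an independent noisy answer to a question about the label.

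## 3 The Reweighted Tree Algorithm

**Algorithm 1.** The inputs are a depth $d$ and a reweighting rule. Starting from the root, do the following at each impure node of depth less than $d$.

1. Let $I=\{i:m_i>0\}$. Compute a probability vector $g$ on $I$ by the chosen rule.
2. Form $Q=\sum_{i\in I}g_i\,\mathcal P(\,\cdot\mid x\text{ reaches the node},\ y=i)$.
3. Split with any $h\in\mathcal H$ such that $J_Q(h)\ge2\gamma J^*(g)$.

Step 2 gives each example of class $i$ the importance weight $g_i/m_i$. The upper bounds use Definition 1 only for these distributions. Below, $m^+$ and $m^-$ are the mass vectors of the two children.

### 3.1 The power rule

Fix $\rho\in(0,1]$ and $s=1/(1+\rho)$. The rule and its potential are
$$g_i=\frac{m_i^s}{\sum_jm_j^s},\qquad\Psi(m)=\Big(\sum_im_i^s\Big)^{1/s}-\sum_im_i.$$

**Lemma 2.** *Every node satisfies $\rho wH(\pi)\le\Psi(m)$, and $\Psi\le k^\rho-1$ at the root. Every split under the power rule satisfies*
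$$\Psi(m^+)+\Psi(m^-)\le e^{-E(\rho)}\Psi(m).$$

### 3.2 The capped rule

Very small errors call for larger $\rho$. The hard nodes are then those with a few dominant classes that cannot be divided evenly. We handle them by capping the weights and adding a quadratic penalty, which keeps the largest weights from moving quickly.

Fix $\rho\in(0,8]$ and $A>0$. The rule takes the maximizer $g$ of
$$F_m(g)=\sum_{i\in I}g_i\ln m_i+(1+\rho)H(g)-A\|g\|_2^2$$
over probability vectors on $I$ with $\max_ig_i\le\frac12$. The potential is $\Phi(m)=e^{\max F_m}$ at impure nodes and $\Phi(m)=0$ at pure nodes.

**Lemma 3.** *Every node satisfies $w-\max_im_i\le e^{A/2}\Phi(m)$, and $\Phi\le k^\rho$ at the root. If $\gamma\le\frac1{10}$, every split under the capped rule satisfies*
$$\Phi(m^+)+\Phi(m^-)\le\exp\Big(-\frac{2\gamma^2\rho}{1+\rho}\Big(1-6\gamma-\frac2A\Big)\Big)\Phi(m).$$

The limit $\rho\le8$ is the condition $\rho/(1+\rho)\le\frac89$, where $\frac89$ comes from Lemma 1(c). It produces the threshold $64=8^2$ in Theorem 1.

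## 4 Lower bounds

We establish two claims.

1. No tree improves on the exponents in Theorem 1 and Theorem 2(b, c).
2. Maximizing the unweighted objective does not give size polynomial in $k/\alpha$.

For the first claim, fix $\delta\in(0,\frac12)$ and define the *noisy instance*. A point is $x=(y,\xi)$, with $y$ uniform on $[k]$. The signs $\xi_{S,j}$, for $S\subseteq[k]$ and $j\in\mathbb N$, are independent of each other and of $y$, and have mean $2\delta$. The domain is the probability-one set on which $\frac1M\sum_{j\le M}\xi_{S,j}\to2\delta$ for every $S$. The hypotheses are $h_{S,j}(x)=\xi_{S,j}v_S(y)$.

**Lemma 4.** *The noisy instance has advantage $\gamma$ for every $\gamma<\delta$.*

Repeating a hypothesis on a path is useless, so we consider only trees without repetitions. Given the label and the past answers, each answer then equals $v_S(y)$ with probability $\frac12+\delta$. Let $B=\ln\frac{1+2\delta}{1-2\delta}$.

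**Lemma 5.** *On the noisy instance, take a complete tree of depth $N\ge1$ whose leaves carry lists of labels, of total length at most $2^{N+1}$. Let $u\in[0,1]$ satisfy $NC(u\delta)+2B\sqrt N\le\ln k-3$. Then the true label is missing from its leaf's list with probability at least*
$$\tfrac34\exp\Big(-N\,\mathrm{kl}(\tfrac12+u\delta\|\tfrac12+\delta)-2B\sqrt N\Big).$$
*If $u=1$, this probability is at least $\frac{13}{16}$.*

**Lemma 6.** *On the noisy instance, take a complete tree of depth $T$ with arbitrary leaf predictions. For any three labels, the three conditional error probabilities sum to at least $\frac23e^{-\zeta(T)}$, where*
$$\zeta(T)=\frac89\cdot\frac{2\delta^2(T+1)}{1-4\delta^2}+3B\sqrt T.$$

The second claim is the following theorem. It holds for any order of growing the tree.

**Theorem 3.** *Let $\gamma\le\frac18$ and $\ell=\lfloor1/(8\gamma)\rfloor$. For integers $n\ge16$ and $2\le r\le2^n$, put $k=r2^n+1$ and $\alpha=2^{-r-3}$. There is an instance with advantage $\gamma$ on which the following holds for every tree whose splits maximize the unweighted objective over $\mathcal H$. Each split of an impure node has $\beta=\frac12$ and $J\ge4\gamma$, yet $G\le\alpha$ requires more than*
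$$2^{rn\ell^2/8}=(1/\alpha)^{\Omega(\ln k/\gamma^2)}$$
*splits.*

## 5 Conclusion

Reweighting the classes turns the objective of [1] into a booster of depth $O(\ln(k/\alpha)/\gamma^2)$, under an assumption that can hold at every node. The exponent of the tree size is optimal in all regimes as $\gamma\to0$. For each fixed $\gamma$ it is optimal for constant $\alpha$ and for the polynomially small $\alpha$ of Theorem 2(c). We do not determine the exact exponent for fixed $\gamma$ and smaller $\alpha$, and we do not analyze an online implementation.

---

# Supplementary Material

## 6 Proof of Lemma 1

(a) We have $\mathrm{Cov}(h,\mathbf 1_{y=i})=2g_i(P_i-\beta)$ and $\mathrm{Cov}(h,v_S(y))=\sum_iv_S(i)\,\mathrm{Cov}(h,\mathbf 1_{y=i})$. This gives both identities, with the maximum attained at $T=\{i:P_i>\beta\}$.

Suppose $J_Q(h)>0$. Then $b=g(T)\in(0,1)$. If $P_+$ and $P_-$ are the $g$-averages of $P_i$ on $T$ and on its complement, then
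$$J_Q(h)=4\sum_{i\in T}g_i(P_i-\beta)=4b(1-b)(P_+-P_-).\tag{4}$$
Thus $J_Q(h)\le J^*(g)$. Equality holds for $h=v_S(y)$ with $S$ optimal.

(b) For a uniformly random $S$, the mean of $4g(S)(1-g(S))$ is $\sum_{i\ne j}g_ig_j$.

(c) Note that $\Delta=\min_S|2g(S)-1|$. Sort $g_1\ge g_2\ge\cdots$, padding with zeros if needed. Start from $S=\{1\}$ and add $3,4,\dots$ one at a time. The quantity $2g(S)-1$ starts nonpositive, ends at $1-2g_2\ge0$, and moves in steps of at most $2g_3$. Hence $\Delta\le g_3$, and $0\le z\le1-3g_3\le1-3\Delta$. ∎

## 7 Proof of Lemma 2

Write $\|m\|_s=(\sum_im_i^s)^{1/s}$. Jensen's inequality gives $\|\pi\|_s\ge e^{\rho H(\pi)}\ge1+\rho H(\pi)$, and concavity gives $\|\pi\|_s\le k^\rho$. These are the first two claims.

**Reduction.** A bar denotes one minus a quantity. Let $\eta=\sum_ig_i^{1/s}=w/\|m\|_s$, so that $\Psi(m)=(1-\eta)\|m\|_s$. Since $m_i^+=m_iP_i$ and $m_i^-=m_i\bar P_i$, the split decreases the potential by $\|m\|_s$ times
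$$1-\Big(\sum_ig_iP_i^s\Big)^{1/s}-\Big(\sum_ig_i\bar P_i^s\Big)^{1/s}.\tag{5}$$
Define
$$\varphi(\tau)=1-\Big(\frac{(1+\tau)^s+(1-\tau)^s}2\Big)^{1/s},\qquad0\le\tau\le1.$$
Then $\varphi(2\gamma)=1-e^{-E(\rho)}$ and $0\le\varphi\le1-2^{-\rho}\le\frac12$. It suffices to show that (5) is at least $(1-\eta)\varphi(2\gamma)$.

Take $T,b,P_\pm$ as in (4). By concavity of $x^s$, replacing each $P_i$ by its group average $P_\pm$ does not increase (5). Put $c=(P_++P_-)/2$ and $\lambda=(P_+-P_-)/(2\gamma)$. The condition on $h$ gives $4b\bar b\lambda\ge J^*\ge4b\bar b$. Therefore
$$\lambda\ge1,\qquad4b\bar b\lambda^2\ge J^*.\tag{6}$$
For $0\le\tau\le2\gamma$, let $p_\pm=c\pm\lambda\tau/2$ and
$$M_1=(bp_+^s+\bar bp_-^s)^{1/s},\qquad M_0=(b\bar p_+^s+\bar b\bar p_-^s)^{1/s},\qquad\Gamma(\tau)=1-M_1-M_0.$$
Then $\Gamma(0)=\Gamma'(0)=0$, and (5) is at least $\Gamma(2\gamma)$.

**A differential inequality.** For $\tau<2\gamma$ we have $p_\pm\in(0,1)$. Differentiating twice gives
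$$\Gamma''=(1-s)b\bar b\lambda^2\Big[c^2(p_+p_-)^{s-2}M_1^{1-2s}+\bar c^2(\bar p_+\bar p_-)^{s-2}M_0^{1-2s}\Big].$$
From $c^2+\bar c^2\ge2c\bar c$ and $c\bar c\le\frac14$ we get
$$p_+p_-\bar p_+\bar p_-\le(c\bar c-\lambda^2\tau^2/4)^2\le(c\bar c)^2(1-\lambda^2\tau^2)^2.$$
Also $M_1M_0\le(1-\Gamma)^2/4$. Since $\frac12\le s<1$, the AM–GM inequality bounds the bracket below by
$$2(c\bar c)^{s-1}(1-\lambda^2\tau^2)^{s-2}\Big(\frac{1-\Gamma}2\Big)^{1-2s}\ge4(1-\lambda^2\tau^2)^{s-2}(1-\Gamma)^{1-2s}.$$
With $f(\tau)=(1-s)(1-\tau^2)^{s-2}$, (6) now gives
$$\Gamma''\ge J^*f\,(1-\Gamma)^{1-2s}.\tag{7}$$
The formula for $\Gamma''$ with $b=c=\frac12$ and $\lambda=1$ gives $\varphi''=f\,(1-\varphi)^{1-2s}$.

**Comparison.** Let $\psi=(1-\eta)\varphi$. For $a\in[0,1]$,
$$(1-\eta)(1+\eta)^a\le1-\eta^{1+a},$$
because the left side is convex in $a$, the right side is concave, and they agree at both endpoints. Moreover $\|g\|_2\le\|g\|_{1/s}=\eta^s$, so Lemma 1(b) gives $1-\eta^{2s}\le J^*$. Finally, $\varphi\le\frac12$ gives $(1-\psi)/(1-\varphi)\le1+\eta$. Taking $a=2s-1$,
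$$\psi''\le(1-\eta)(1+\eta)^{2s-1}f\,(1-\psi)^{1-2s}\le J^*f\,(1-\psi)^{1-2s}.\tag{8}$$

The map $x\mapsto(1-x)^{1-2s}$ is nondecreasing and locally Lipschitz on $x<1$. Fix a compact interval $[0,\tau_0]\subset[0,2\gamma)$. There, (7) and (8) give $(\psi-\Gamma)''\le c_0(\psi-\Gamma)_+$ for some constant $c_0$. Both functions vanish at $0$ together with their first derivatives, so
$$(\psi-\Gamma)_+(\tau)\le c_0\int_0^\tau(\psi-\Gamma)_+.$$
Grönwall's inequality gives $\psi\le\Gamma$. By continuity this also holds at $\tau=2\gamma$. ∎

## 8 Proof of Lemma 3

**The two bounds on $\Phi$.** Both are trivial at pure nodes. Otherwise let $m_1$ be the largest mass. Obtain $m'$ from $m$ by replacing $m_1$ with $\min(m_1,w-m_1)$. The vector $g'=m'/\sum_im'_i$ is feasible, so $\|g'\|_2^2\le\frac12$ and
$$F_m(g')\ge\sum_ig'_i\ln m'_i+H(g')-\frac A2=\ln\sum_im'_i-\frac A2\ge\ln(w-m_1)-\frac A2.$$
At the root, $F_m(g)\le-\mathrm{KL}(g\|\pi)+\rho H(g)\le\rho\ln k$.

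**One child.** Let $g$ be the maximizer at the parent. It is positive on $I$, because the uniform vector on $I$ is feasible and entropy has infinite slope at zero. First-order optimality gives, for every feasible $g'$,
$$F_m(g')\le F_m(g)-(1+\rho)\mathrm{KL}(g'\|g)-A\|g'-g\|_2^2.$$
Put $W_i^+=P_i$ and $W_i^-=1-P_i$. Let $\sigma\in\{+,-\}$ be an impure child, with maximizer $g'$. This $g'$ is feasible at the parent, so
$$\ln\frac{\Phi(m^\sigma)}{\Phi(m)}\le\langle g',\ln W^\sigma\rangle-(1+\rho)\mathrm{KL}(g'\|g)-A\|g'-g\|_2^2.\tag{9}$$

Take $T$ and $b$ as in (4). Write $\mathbf 1_T-\frac12=a+a'$, where $a$ is supported on the three largest coordinates of $g$ (on all of $I$ if $|I|=2$) and $a'$ is supported on the rest. Let $z$ be the $g$-mass of the rest. Define $\phi=\mathbf 1_T-b$ and $\chi=a'-\mathbb E_ga'$. Both have $g$-mean zero and absolute value at most one. Furthermore,
$$\mathbb E_g\phi^2\le\frac{J^*}4,\qquad\mathbb E_g\chi^2\le\frac z4,\qquad\|a\|_2^2\le\frac34,\qquad\langle g',\phi\rangle=\langle g',\chi\rangle+\langle g'-g,a\rangle.$$
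For any $\lambda>0$, the right side of (9) therefore equals
$$\begin{aligned}&\big[\langle g',\ln W^\sigma-\sigma\lambda\phi\rangle-\mathrm{KL}(g'\|g)\big]+\big[\sigma\lambda\langle g',\chi\rangle-\rho\,\mathrm{KL}(g'\|g)\big]\\&\qquad+\big[\sigma\lambda\langle g'-g,a\rangle-A\|g'-g\|_2^2\big].\end{aligned}$$
Apply the Gibbs inequality $\langle g',f\rangle-\mathrm{KL}(g'\|g)\le\ln\mathbb E_ge^f$ to the first two brackets, and complete the square in the third. Using $e^x\le1+x+x^2e^{|x|}/2$ in the second gives
$$\frac{\Phi(m^\sigma)}{\Phi(m)}\le\mathbb E_g\big[W^\sigma e^{-\sigma\lambda\phi}\big]\exp\Big(\frac{\lambda^2e^{\lambda/\rho}z}{8\rho}+\frac{3\lambda^2}{16A}\Big).\tag{10}$$
This holds trivially for a pure child as well.

**Both children.** By (4), $\mathbb E_g[(2P-1)\phi]=J_Q(h)/2\ge\gamma J^*$. The same bound on $e^x$ gives
$$\sum_\sigma\mathbb E_g\big[W^\sigma e^{-\sigma\lambda\phi}\big]\le1-\lambda\gamma J^*+\frac{\lambda^2e^\lambda J^*}8.\tag{11}$$
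Put $\kappa=\rho/(1+\rho)$ and choose $\lambda=4\gamma\kappa/J^*$. By Lemma 1(c), $\kappa\le\frac89\le J^*$. Hence $\lambda$ and $\lambda/\rho$ are at most $9\gamma/2$, and $\kappa/(J^*)^2\le\frac98$. The same lemma gives
$$(1+\rho)(J^*)^2-\rho J^*=(1-\Delta^2)\big(1-(1+\rho)\Delta^2\big)\ge(1-\Delta^2)(1-9\Delta^2)\ge1-3\Delta\ge z,$$
where we used $(1-\Delta^2)(1+3\Delta)\ge1$ on $[0,\frac13]$. Equivalently, $\kappa(J^*+z/\rho)\le(J^*)^2$.

By (10) and (11), the ratio $(\Phi(m^+)+\Phi(m^-))/\Phi(m)$ is at most the exponential of
$$-4\gamma^2\kappa+2\gamma^2\kappa^2e^{9\gamma/2}\,\frac{J^*+z/\rho}{(J^*)^2}+\frac{3\gamma^2\kappa^2}{A(J^*)^2}\le-2\gamma^2\kappa\Big(2-e^{9\gamma/2}-\frac{27}{16A}\Big).$$
Since $e^{9\gamma/2}\le1+6\gamma$ for $\gamma\le\frac1{10}$, the lemma follows. ∎

## 9 Proof of Theorem 1

Let $n=\ln(k/\alpha)\to\infty$. The function $\Lambda$ is continuous on the closed quadrant, homogeneous of degree one, and at least $K+L$. Changing an argument by $o(n)$ therefore changes $\Lambda(\ln k,\ln(1/\alpha))$ by a factor $1+o(1)$.

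**Upper bound.** Set $A=\sqrt n$ and $L'=\ln(1/\alpha)+2\ln n+A/2$. Take
$$\rho=\min\big\{8,\sqrt{L'/\ln k}\big\},\qquad d=\Big\lceil\frac{\Lambda(\ln k,L')}{2\gamma^2(1-6\gamma-2/A)}\Big\rceil.$$
Pure leaves have zero potential, so Lemma 3 contracts the total potential at every level. Thus
$$\mathrm{err}\le e^{A/2}k^\rho\exp\Big(-\frac\rho{1+\rho}\Lambda(\ln k,L')\Big)=\frac\alpha{n^2}.$$
By (2), $G\le\alpha(1+n+2\ln n)/n^2\le\alpha$ for large $n$. The depth $d$ has the claimed form, and there are fewer than $2^d$ splits.

**Lower bound: from size to depth.** Use the noisy instance with $\delta=\gamma(1+\gamma)$. By Lemma 4 it admits a tree with at most $t^*$ splits and $G\le\alpha$. Set
$$D=\Big\lceil\frac{\ln(10(t^*+1)/\alpha)}{-\ln(\frac12+\delta)}\Big\rceil.$$
A node at depth $D$ has mass at most $(\frac12+\delta)^D$, so the internal nodes at that depth have total mass at most $\alpha/10$. Cut the tree at depth $D$ and extend shorter paths with fresh hypotheses. By (2), the resulting complete tree has error
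$$\varepsilon\le1-e^{-\alpha}+\alpha/10\le\min\{1.1\alpha,\tfrac34\}.$$

By the upper bound, $\delta^2D/n$ is bounded. It suffices to consider subsequences on which $\ln k/n\to a$ and $2\delta^2D/n\to\mu$. On such a subsequence $2\gamma^2\log_2(t^*+1)/n\to\mu$ too, so we must show $\mu\ge\Lambda(a,1-a)$. We use $B\sqrt D=O(\sqrt n)$ and, for fixed $u$,
$$C(u\delta)=(2u^2+o(1))\delta^2,\qquad\mathrm{kl}(\tfrac12+u\delta\|\tfrac12+\delta)=(2(1-u)^2+o(1))\delta^2.$$
First, $\mu\ge a$. Otherwise Lemma 5 with $N=D$ and $u=1$ would give $\varepsilon\ge\frac{13}{16}$.

**Lower bound: two stages.** Fix $N\le D$. At a node of depth $N$, sort the masses in decreasing order and group consecutive labels into triples. Lemma 6 applies to the subtree, whose hypotheses are all fresh. The error mass below the node is therefore at least
$$\tfrac23e^{-\zeta(D-N)}\sum_{j\le k/3}m_{3j}\ge\tfrac29e^{-\zeta(D-N)}\sum_{i\ge3}m_i.$$
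Summing over nodes gives
$$\varepsilon\ge\tfrac29e^{-\zeta(D-N)}\Pr\big(y\text{ is not one of the two heaviest labels at its depth-}N\text{ node}\big).\tag{12}$$

If $a=0$, take $N=0$. The probability in (12) is at least $\frac13$ because $k\ge3$. Taking logarithms and dividing by $n$ gives $1\le\frac89\mu$, as required.

If $a>0$, fix $\nu\in[a,\mu]$ and $0\le u<\sqrt{a/\nu}$, and take $N=\lfloor\nu D/\mu\rfloor$. For large $n$, Lemma 5 bounds the probability in (12). This yields $1-a\le(1-u)^2\nu+\frac89(\mu-\nu)$. Letting $u\uparrow\sqrt{a/\nu}$,
$$1-a\le(\sqrt\nu-\sqrt a)^2+\tfrac89(\mu-\nu).$$
The choice $\nu=\mu$ gives $\mu\ge(\sqrt a+\sqrt{1-a})^2$. If $1-a\ge64a$, this implies $\mu\ge81a$. We may then choose $\nu=81a$, which gives $\mu\ge9a+\frac98(1-a)$. ∎

## 10 Proof of Theorem 2

The potential $\Psi$ vanishes at pure nodes, so applying Lemma 2 at each level gives (3). Part (a) follows from
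$$e^{-E(1)}=\tfrac12\big(1+\sqrt{1-4\gamma^2}\big)\le1-\gamma^2,$$
with $d=\lceil\ln(k/\alpha)/\gamma^2\rceil$.

**Upper bounds in (b) and (c).** Substituting the definition of $\gamma_\rho$ gives
$$E(\rho)=\rho\,C(\gamma_\rho)+\mathrm{kl}(\tfrac12+\gamma_\rho\|\tfrac12+\gamma)=(\rho+\theta)\,C(\gamma_\rho).$$
By (3), depth $\ln k/C(\gamma_\rho)+O(1)$ gives $G\le k^{-\theta}$. This is the upper bound in (c). Since $\theta>0$, the same depth suffices for fixed $\alpha$ and large $k$. As $\rho\downarrow0$ we have $\gamma_\rho\to\gamma$, which gives the upper bound in (b).

**Lower bounds.** Take a tree with fewer than $2^N$ splits on the noisy instance. Extend paths shorter than $N$ with fresh hypotheses, keeping their predictions. At each node of depth $N$, list the labels predicted at or below it. These lists have total length at most $2^N+2^N$, and the tree errs whenever the true label is not listed. Fix $\eta\in(0,1)$.

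For (b), let $N=\lfloor(1-\eta)\ln k/C(\gamma)\rfloor$ and choose $\delta>\gamma$ with $(1-\eta)C(\delta)<C(\gamma)$. For large $k$, Lemma 5 with $u=1$ gives $\mathrm{err}\ge\frac{13}{16}$. By (2), $G>1\ge\alpha$.

For (c), let $N=\lfloor(1-\eta)\ln k/C(\gamma_\rho)\rfloor$ and choose $\delta>\gamma$ so that
$$\theta'=(1-\eta)\,\mathrm{kl}(\tfrac12+\gamma_\rho\|\tfrac12+\delta)/C(\gamma_\rho)<\theta.$$
For large $k$, Lemma 5 with $u=\gamma_\rho/\delta$ gives $G\ge\mathrm{err}\ge k^{-\theta'-o(1)}>\alpha$.

In both cases $t^*\ge2^N$ by Lemma 4. Let $\eta\downarrow0$. ∎

## 11 Proof of Lemma 4

Let $Q$ be any distribution on the domain, and let $S$ attain $J^*(g)$. By bounded convergence,
$$\frac1M\sum_{j\le M}\mathrm{Cov}_Q\big(h_{S,j},v_S(y)\big)\to2\delta\,\mathrm{Var}_Q\big(v_S(y)\big)=2\delta J^*(g).$$
If $J^*(g)>0$, some term exceeds $2\gamma J^*(g)$, and Lemma 1(a) finishes the proof. If $J^*(g)=0$, every hypothesis qualifies. ∎

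## 12 Proof of Lemma 5

Let $\Pr_u$ be the law under which $y$ is uniform and the answers are independently correct with probability $\frac12+u\delta$. Let $W_u(\sigma|y)$ be the probability of the answer sequence $\sigma$ given $y$. The true law is $\Pr_1$. Consider
$$U=\ln\big(2^NW_u(\sigma|y)\big),\qquad V=\ln\big(W_u(\sigma|y)/W_1(\sigma|y)\big).$$
Under $\Pr_u$, each is a sum of $N$ independent terms of range at most $B$, so each has variance at most $NB^2/4$. Their means are $NC(u\delta)$ and $N\,\mathrm{kl}(\frac12+u\delta\|\frac12+\delta)$. By Chebyshev's inequality, each exceeds its mean by more than $2B\sqrt N$ with probability at most $\frac1{16}$.

A pair $(y,\sigma)$ with $U\le\ln k-3$ has $\Pr_u$-probability at most $e^{-3}2^{-N}$. At most $2^{N+1}$ pairs are listed, so
$$\Pr\nolimits_u(y\text{ is listed})\le\tfrac1{16}+2e^{-3}\le\tfrac3{16}.$$
This proves the case $u=1$. In general, with $\Pr_u$-probability at least $\frac34$, the label is unlisted and $V\le\mathbb E_uV+2B\sqrt N$. Summing $\Pr_1=e^{-V}\Pr_u$ over this event gives the claim. ∎

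## 13 Proof of Lemma 6

At step $j$, the current question assigns signs $v_{1j},v_{2j},v_{3j}$ to the three labels. We choose numbers $u_j\in[-1,1]$, each depending only on earlier answers, and track the running sums $L_i=\sum_j(u_j-v_{ij})^2$. We first arrange that, on every path, two labels finish with $L_i\le\frac89(T+1)$.

**First phase.** Let $u_j$ be the mean of the three signs. The increments are then $(0,0,0)$ or a permutation of $(\frac{16}9,\frac49,\frac49)$. Let $R$ be the number of remaining steps and let $Y=\max_iL_i-\min_iL_i$. The quantity $Y-\frac43R$ starts nonpositive, rises by at most $\frac83$ per step, and is nonnegative when $R=0$. End the phase the first time it is at least $-\frac83$. At that moment,
$$\tfrac43R-\tfrac83\le Y\le\tfrac43R.$$
Rename the labels so that $L_1\le L_2\le L_3$, and write $L_2-L_1=4R\omega$ with $\omega\in[0,\frac13]$. Since $3L_1+4R\omega+Y\le\frac83(T-R)$,
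$$L_1\le\tfrac89(T+1)-\tfrac43R(1+\omega).$$

**Second phase.** If $v_{1j}=v_{2j}$, let $u_j$ be their common value. Otherwise let $u_j=\omega v_{2j}$. Because $4\omega+(1-\omega)^2=(1+\omega)^2$, labels 1 and 2 both finish at or below $L_1+R(1+\omega)^2$, with $L_1$ and $R$ taken at the switch. As $1+\omega\le\frac43$, this is at most $\frac89(T+1)$.

**Change of measure.** Let $\nu$ be the law on paths under which answer $j$ is $+1$ with conditional probability $\frac12+\delta u_j$. Let $W_i$ be the law of the path given label $i$. Under $\nu$, the increments of $\ln(\nu/W_i)$ lie in $[-B,B]$ and have conditional means
$$\mathrm{kl}(\tfrac12+\delta u_j\|\tfrac12+\delta v_{ij})\le\frac{2\delta^2(u_j-v_{ij})^2}{1-4\delta^2}.$$
Subtracting these means leaves a martingale of variance at most $B^2T$. By Chebyshev's inequality, all three martingales end at or below $3B\sqrt T$ with $\nu$-probability at least $\frac23$.

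On each such path, two labels satisfy $W_i\ge e^{-\zeta(T)}\nu$, and the leaf misclassifies at least one of them. Summing over these paths proves the lemma. ∎

## 14 Proof of Theorem 3

**The instance.** For $j=1,\dots,r$ we generate $a_j\in\{0,1\}^n$ and $z_j\in\{0,1\}$. Each bit is the exit side of its own independent simple random walk started at zero. Walks for the bits of $a_j$ stop at $\pm\ell$, and walks for $z_j$ stop at $\pm2\ell$. The label is $(j,a_j)$ for the first $j$ with $z_j=1$, and is $0$ if there is no such $j$.

Let $\mathcal C$ be the infinite tree that reads the walks one step at a time, in the order $a_1,z_1,a_2,z_2,\dots$, until the label is determined. For each internal node $v$ of $\mathcal C$, define a hypothesis $h_v$. It equals the step read at $v$ if the example reaches $v$, and equals a separate independent fair sign otherwise.

The class $\mathcal H$ consists of all $h_v$, together with the hypotheses $h_{S,j}$ of Section 4 built from independent noise with $\delta=3\gamma/2$. A point $x$ records all the walks and signs. The proof of Lemma 4 applies unchanged, so the instance has advantage $\gamma$.

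**The maximizer follows $\mathcal C$.** Let $u$ be an internal node of $\mathcal C$. The split $h_u$ has $\beta=\frac12$, so its objective equals the $\ell_1$ distance between the label distributions at $u$ and at either child.

A step of an $a_j$-walk changes the conditional probability of its bit by $1/(2\ell)$, and that bit enters the label with probability $\frac12$. A step of a $z_j$-walk changes the probability of the label $(j,a_j)$ by $1/(4\ell)$ and rescales the other labels proportionally. In both cases $J(h_u)=1/(2\ell)\ge4\gamma$.

By the covariance formula in Lemma 1(a), every other hypothesis does strictly worse at $u$:

- If $v$ is a proper descendant of $u$, then $J(h_v)=(w_v/w_u)/(2\ell)\le1/(4\ell)$.
- Any other $h_v$ with $v\ne u$ is constant or an independent sign at $u$, so it has $J=0$.
- Every $h_{S,j}$ has $J\le2\delta=3\gamma$.

Deleting splits of pure nodes does not change $G$. After this deletion, the learned tree is a rooted subtree of $\mathcal C$.

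**Counting splits.** By Kolmogorov's maximal inequality, each of the $rn$ walks for the $a_j$ lasts more than $\ell^2/2$ steps with probability at least $\frac12$. With probability at least $\frac12$, at least half of them do so, and their total length then exceeds $D=\lfloor rn\ell^2/4\rfloor$. Let $\mathcal E$ be the event that this total exceeds $D$ and $z_1=\dots=z_{r-1}=0$. By independence, $\Pr(\mathcal E)\ge2^{-r}$.

Each node of $\mathcal C$ at depth $D$ has mass $2^{-D}$. So in a tree with $t$ splits, with probability at least $2^{-r}-t2^{-D}$, the event $\mathcal E$ occurs and the example ends at depth at most $D$. This event, and the leaf reached on it, do not depend on the walk for $z_r$. Given all the other walks, the label is $0$ or $(r,a_r)$ with equal probability. Hence
$$G\ge\mathrm{err}\ge\tfrac12\big(2^{-r}-t2^{-D}\big).$$
If $t\le2^{D-r-1}$, this is at least $2^{-r-2}>\alpha$. Finally, $D-r-1\ge rn\ell^2/8$, because $n\ge16$ and $r\ge2$. ∎
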